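# A Halving Law for Weight Farming in Adaptive Ensembles

Claude

*Autonomous unpublished manuscript*

## Abstract

An ensemble that learns its mixture weights invites its contributors to compete for them. Truthful reporting is known to fail under this competition; we determine what replaces it. For squared loss, any nondegenerate exchangeable law of signals, and any weight learner with vanishing linearized regret, we prove a *halving law*: in every equilibrium of the repeated game with periodic disclosure, $n$ contributors asymptotically report exactly as a cooperative team of $n/2$ would. The resulting ensemble is at least as accurate as the best cooperative ensemble of $2n/3$ members, and as every mixture of the members' honest posteriors. With conditionally i.i.d. signals it keeps at least $3/4$ of the attainable skill. Both constants are tight. For arbitrary information structures, every equilibrium in fixed prediction rules comes within $8/n$ of the best equally weighted ensemble. We then show that one half is a barrier: no smooth, responsive, anonymous rule built from coalition scores can elicit a larger team while protecting each contributor from the others. Money crosses the barrier at an exact price. If serving weight is worth $\chi$, sustaining team size $m$ by marginal-contribution payments costs $\chi(2m-n)/(2(n-m))$ per round, whatever the exchangeable law.

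## 1 Introduction

Stacking fits a convex combination of forecasts to observed labels (Bates & Granger, 1969; Breiman, 1996). When the forecasts come from separate parties, a large weight brings traffic and revenue. Anonymous (2027) shows that this stake can defeat a strictly proper payment rule: a contributor profits from *farming*, that is, misreporting to gain future weight. That analysis concerns one deviator among truthful peers. It does not say where play ends up when everyone farms, and it leaves the pricing of weight open.

Incentive-compatible online learning does not answer these questions. Its guarantees for forward-looking experts are relative to the best *single* expert (Frongillo et al., 2021; Komiyama et al., 2025), whereas an ensemble exists to beat its best member. This paper solves the game that arises when the platform learns the best *combination*.

**Contributions. The halving law (Sections 2 and 3).** The game has asymptotically one equilibrium outcome, and it does not depend on the learning algorithm. Each contributor uses the prediction rule that would be optimal if half the ensemble were deleted (Theorem 1). **Its cost (Sections 4 and 5).** We give tight accuracy guarantees (Theorem 2), solve two standard models with contributors of unequal quality (Proposition 1), and bound the equilibrium loss under arbitrary information (Theorem 3). **Its optimality and its price (Section 6).** Stacking is the most accurate smooth rule that resists framing (Theorem 4), and the payroll needed to do better has a closed form (Theorem 5).

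## 2 A repeated game for serving weight

### 2.1 Primitives and timeline

Reports and labels lie in a compact convex set $C\subset\mathbb R^K$ of diameter at most $1$, and the loss is $|p-y|^2$. This covers binary and multiclass Brier scores and bounded regression.

There are $n\ge2$ agents and $T$ rounds. The tuples $(s_{1,t},\dots,s_{n,t},y_t)$ are i.i.d. from a law $P$, which the platform need not know. In round $t$:

1. The platform picks $w_t\in\Delta^{n-1}$ from earlier reports and the labels received so far.
2. Agent $i$ sees its signal $s_{i,t}$ and reports $r_{i,t}\in C$.
3. The platform serves $\hat p_t=\sum_iw_{i,t}r_{i,t}$.

Labels arrive afterwards, with delays independent of everything else. The rounds are split into $B$ consecutive blocks, and all earlier reports and weights are disclosed at the start of each block. A report may depend on the agent's own signals so far, the labels received, everything disclosed, and a random seed. Seeds are independent of the data and may be correlated across agents.

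**Definition 1 (Stacker).** The platform is a *$\rho$-stacker* if, for every sequence of reports and labels, every agent $i$, and every block start $t_0$,

$$\sum_{t\ge t_0}(y_t-\hat p_t)\cdot(r_{i,t}-\hat p_t)\le\rho T.\tag{1}$$

The summand is a marginal contribution: it is half the rate at which the loss falls as weight moves to $i$. By convexity, (1) gives regret at most $2\rho T$ against every fixed mixture. Projected gradient descent achieves $\rho=\sqrt{2n/T}$, and interleaved copies of it achieve $\rho=\sqrt{2n(d+1)/T}$ under delays up to $d$ (Section A).

### 2.2 Utility: allocation rent

Agent $i$ maximizes $W_i=\mathbb E\frac1T\sum_tw_{i,t}$. Multiplying this by a private positive stake changes no best response. Payments enter in Section 6.

A profile is an *$\varepsilon$-equilibrium* if no agent can raise $W_i$ by more than $\varepsilon$. Mixed, correlated and history-dependent equilibria are all included.

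For functions of one draw from $P$, write $\langle X,X'\rangle=\mathbb E[X\cdot X']$, with norm $\|\cdot\|$. A *map* is a measurable function from an agent's signal to $C$; we often identify it with the random report it produces. In the *population game*, each agent chooses one map and the weights minimize $\|y-\sum_iw_ir_i\|$ over the simplex.

### 2.3 Teams, and the question

Call $P$ *exchangeable* if permuting the signals preserves their joint law with the label. No other restriction is placed on their dependence. For a map $\psi$, put

$$\psi_i=\psi(s_i),\qquad \bar\psi=\tfrac1n\textstyle\sum_i\psi_i,\qquad D(\psi)=\tfrac12\|\psi_1-\psi_2\|^2 .$$

For real $m\in(0,n]$, the *team loss* is

$$L_m(\psi)=\|y-\bar\psi\|^2+\Big(\frac1m-\frac1n\Big)D(\psi),\qquad L_m^*=\inf_\psi L_m(\psi).\tag{2}$$

**Lemma 1 (Teams).** *Let $P$ be exchangeable. For integer $m$, $L_m(\psi)$ is the loss of the average of $m$ agents using $\psi$, and $L_m^*$ is the optimal loss of $m$ agents over all weights and maps. For every real $m<n$, $L_m$ has a unique minimizer $\phi^{(m)}$. It is the only map $\phi$ satisfying*

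$$\Big\langle y-\tfrac1m\phi_1-\big(1-\tfrac1m\big)\phi_2,\ \psi_1-\phi_1\Big\rangle\le0\quad\text{for all maps }\psi.\tag{3}$$

(Proof: Section A.)

A team of one reports its posterior, $\phi^{(1)}(s_i)=\mathbb E[y\mid s_i]$. The platform would like a team of $n$. In the *pooled model* of Anonymous (2027), the signals are components $b_i\in C$ with $\mathbb E[y\mid b_1,\dots,b_n]=\bar b$, and truthful reporting minimizes $L_n$. The question is what agents who want only weight do instead.

## 3 Farming has one outcome: the halving law

### 3.1 The geometry of a guaranteed share

Let $P$ be exchangeable, and set $\phi=\phi^{(n/2)}$ and $D=D(\phi)$.

**Lemma 2 (Share inequality).** *For every agent $i$, all maps $r_j$ of the other agents, and all $w\in\Delta^{n-1}$, the forecast $f=w_i\phi_i+\sum_{j\ne i}w_jr_j$ satisfies*

$$\langle y-f,\ \phi_i-f\rangle\ \ge\ \|f-\bar\phi\|^2+D\Big(\frac1n-w_i\Big).\tag{4}$$

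A stacker keeps the left side below $\rho$ on average. So an agent using $\phi$ receives nearly its share $1/n$, plus a bonus whenever the served forecast departs from $\bar\phi$. The coefficient of $w_i$ does not depend on what the others do, which lets (4) be summed along any history.

### 3.2 Theorem 1: the equilibrium outcome

Assume that one agent's report under $\phi$ cannot be computed exactly from the other signals:

**(N)** $\quad\sigma:=\|\phi_1-\mathbb E[\phi_1\mid s_2,\dots,s_n]\|>0.$

This implies $D\ge\sigma^2/2$. It holds whenever $\mathbb E[y\mid s_1]$ is nonconstant and the signals have a positive density relative to the product of their marginals (Section A).

**Theorem 1 (Halving law).** *Let $P$ be exchangeable and satisfy (N), and let the platform be any $\rho$-stacker.*

*(a) **(Guarantee.)** An agent that always uses $\phi^{(n/2)}$ obtains $W_i\ge1/n-\rho/D$, whatever the others do. Universal use of $\phi^{(n/2)}$ is an $(n\rho/D)$-equilibrium, and no coalition can raise its total weight by more than $n\rho/D$.*

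*(b) **(Uniqueness.)** In every $\varepsilon$-equilibrium, every agent $j$ satisfies*

$$\frac1T\sum_t\mathbb E\big|r_{j,t}-\phi^{(n/2)}(s_{j,t})\big|^2\ \le\ \delta^2:=\frac{144\,n^5B(\rho+\varepsilon)}{\sigma^2}.$$

*(c) **(Served forecast.)** In every $\varepsilon$-equilibrium,*

$$\frac1T\sum_t\mathbb E\Big|\hat p_t-\frac1n\sum_j\phi^{(n/2)}(s_{j,t})\Big|^2\le\rho+(1+\sqrt n)\,\delta .$$

*In the population game, universal use of $\phi^{(n/2)}$ is the unique equilibrium.*

*Proof kernel.* Summing (4) over time gives (a). The guaranteed shares add to one, so in equilibrium no agent can collect much of the bonus by switching to $\phi$. Each of the $n$ unilateral switches must therefore produce nearly the forecast $\bar\phi$. A rigidity lemma shows that this is possible only if all agents were nearly using $\phi$ already. Full proof: Section B. □

With gradient descent and $\varepsilon=O(T^{-1/2})$, the bounds vanish whenever there are $o(\sqrt T)$ disclosures. If agents must commit to fixed maps, any platform with vanishing ordinary regret against the best mixture yields the same limiting reports and loss (Section B).

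For even $n$, $L_{n/2}$ is the expected loss after a random half of the members is deleted. Competition for weight thus trains the members under a form of dropout (Srivastava et al., 2014), at rate exactly one half.

**A worked instance.** In the pooled model let $p_0=\mathbb Ey$, and suppose the components are nonconstant with $\mathbb E[b_2-p_0\mid b_1]=k(b_1-p_0)$. Then

$$\phi^{(n/2)}(b)=p_0+\theta\,(b-p_0),\qquad\theta=\frac{1+(n-1)k}{2+(n-2)k}.\tag{5}$$

With independent components, every agent reports the midpoint of its component and the base rate, at every pool size. The served loss exceeds that of the truthful pool by $\frac14\|\bar b-p_0\|^2$ per round. Every stacker therefore has linear equilibrium regret against the truthful pool.

## 4 What farming costs

The *skill* of a forecast is $\|y-p_0\|^2$ minus its loss. By Theorem 1, the limiting equilibrium loss is $L_n(\phi^{(n/2)})$.

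**Theorem 2 (Accuracy in equilibrium).** *Let $P$ be exchangeable.*

*(a) **(Two thirds of the pool.)** $L_n(\phi^{(n/2)})\le L^*_{2n/3}$. For every $n$ and every $m\in(2n/3,n]$, some law satisfying (N) has $L_n(\phi^{(n/2)})>L_m^*$.*

*(b) **(Three quarters of the skill.)** Suppose the signals are conditionally i.i.d. given some latent variable. For $m<n$, the average of $n$ agents using $\phi^{(m)}$ keeps at least a fraction $1-(1-m/n)^2$ of the optimal ensemble's skill. At $m=n/2$ this fraction is $3/4$, and it is attained for every $n$.*

*(c) **(No worse than honest posteriors.)** $L_n(\phi^{(n/2)})$ is at most the loss of every convex combination of the posteriors $\mathbb E[y\mid s_i]$.*

*Proof kernel.* Test (3) against a comparator for (a) and a shrunken comparator for (b), and complete the square. Part (c) is monotonicity along the path $m\mapsto\phi^{(m)}$. The tight examples are instances of (5). Full proof: Section C. □

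The improvement in (c) can be large. With independent components, the best mixture of posteriors keeps only $(2n-1)/n^2$ of the skill, against $3/4$ in equilibrium. The hypothesis in (b) cannot be dropped: as $k\downarrow-1/(n-1)$ in (5), the fraction kept tends to zero.

## 5 Unequal contributors

Let $X_i=\mathbb E[y\mid s_i]-p_0$, and assume $v_i=\|X_i\|^2>0$. Consider two models:

- The signals are independent. Put $c=0$.
- The label lies in $\{0,1\}$, the signals are conditionally independent given it, and no signal reveals it exactly. Put $c=1/\mathrm{Var}(y)$.

In either case set $\tau_i=v_i/(1-cv_i)$ and $S=\sum_i\tau_i$.

**Proposition 1 (Unequal quality).** *Suppose the reports*

$$r_i^*=p_0+\frac S{2+cS}\cdot\frac{X_i}{v_i}$$

*take values in $C$. Then Theorem 1 holds with these maps and the shares $w_i^*=\tau_i/S$, with constants depending on $P$. The limiting forecast is*

$$p_0+\frac{1+cS}{2+cS}\,(f^\circ-p_0),$$

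*where $f^\circ$ is the best predictor of the form $\sum_ig_i(s_i)$. It keeps exactly $1-(2+cS)^{-2}\ge3/4$ of the skill of $f^\circ$.* (Proof: Section D.)

With no assumption on $P$ we lose the closed form but keep an accuracy guarantee.

**Theorem 3 (Arbitrary information).** *Fix any $u\in\Delta^{n-1}$.*

*(a) Take any law $P$, any $\rho$-stacker, and any $\varepsilon$-equilibrium in which each agent keeps one map, possibly drawn at random. For all maps $r_1',\dots,r_n'$,*

$$\frac1T\sum_t\mathbb E|y_t-\hat p_t|^2\le\Big\|y-\sum_iu_ir_i'\Big\|^2+8\max_iu_i+4\varepsilon+12\sqrt\rho .$$

*(b) Let the platform run projected gradient descent, with $B=1$ and no delay. Let signals and labels follow any exogenous process, not necessarily i.i.d. In every $\varepsilon$-equilibrium, and for all alternative strategies $(r'_{i,t})$,*

$$\frac1T\sum_t\mathbb E|y_t-\hat p_t|^2\le\frac1T\sum_t\mathbb E\Big|y_t-\sum_iu_ir'_{i,t}\Big|^2+6|u|_2+4\sqrt\varepsilon+8\sqrt\rho .$$

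*Proof kernel.* An agent of small weight barely moves the served forecast. If it had a report strongly correlated with the residual, switching to that report would win substantial weight. Equilibrium weights sum to one, so few agents can have such a report. Full proof: Section D. □

The comparator may use reports that nobody submits in equilibrium. For uniform $u$ the gap in (a) is $8/n$. This order is optimal, since fair $\{0,1\}$-valued independent components in (5) give a gap of $1/(16n)$.

## 6 Moving past one half, and its price

In this section $P$ is exchangeable and each agent chooses one map.

### 6.1 Theorem 4: larger teams can be framed

A *coalition-score rule* sets the weights as a permutation-equivariant function $\Phi(\Sigma)$ of the matrix $\Sigma_{jk}=\langle y-r_j,y-r_k\rangle$. This matrix carries the same information as the losses of all coalition averages. The class contains least squares and anonymous rules based on individual scores, leave-one-out marginals, or Shapley values.

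Call the rule *frame-proof at $\phi$* if an agent using $\phi$ gets weight at least $1/n$ whatever maps the others use. Those maps may also depend on a shared fair coin, tossed afresh for each sample.

**Theorem 4 (One half is optimal).** *Let a coalition-score rule be frame-proof at a map $\phi$. Suppose $\Phi$ is defined near the matrix generated by universal use of $\phi$, and is differentiable there with nonzero derivative. Suppose also that $\phi\pm h\in C$ almost surely for some vector $h\ne0$. Then $\phi=\phi^{(m)}$ for some $m\le n/2$, and*

$$L_n(\phi)\ge L_n(\phi^{(n/2)}).$$

*Under (N), least squares is frame-proof at $\phi^{(n/2)}$.*

*Proof kernel.* Symmetry leaves two free coefficients in the derivative, and their ratio determines $m$. When $m>n/2$, disagreement is rewarded so strongly that two agents gain by adding opposite noise. Full proof: Section E. □

A smooth rule that responds positively to leave-one-out marginals, such as the softmax family of Anonymous (2027), has $m=n-1$. For $n\ge3$, two agents can therefore take weight from all the others without changing the unweighted pool.

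### 6.2 Theorem 5: the price curve

Add the settlement of Anonymous (2027) to the population game. Agent $i$ now maximizes

$$\chi w_i+\alpha\Delta_i,\qquad\Delta_i=\|y-\bar r_{-i}\|^2-\|y-\bar r\|^2,$$

where $\chi>0$, $\alpha\ge0$, and bars denote unweighted averages. If everyone uses $\phi$, then by (2) the *payroll* $\Pi=\alpha\sum_i\Delta_i$ equals $\alpha D(\phi)/(n-1)$.

**Theorem 5 (Price of cooperation).** *Universal use of a map $\phi$ with $D(\phi)>0$ is a Nash equilibrium if and only if*

$$\phi=\phi^{(m)}\qquad\text{with}\qquad m=n\,\frac{\chi+2\Pi}{2\chi+2\Pi}.$$

*Under (N), each $m\in[n/2,n)$ is sustained by a suitable $\alpha$, at payroll*

$$\Pi=\chi\,\frac{2m-n}{2(n-m)}.$$

*Proof kernel.* The first-order condition is (3). Conversely, (3) and Cauchy–Schwarz reduce every deviation to a one-variable inequality. Full proof: Section E. □

The price depends only on $\chi$ and $m/n$. For conditionally i.i.d. signals, Theorem 2(b) bounds the fraction of skill lost by $\big(\chi/(2\chi+2\Pi)\big)^2$. A payroll equal to the stake thus cuts the worst case from $1/4$ to $1/16$, at every pool size.

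## 7 Related work, limitations, and conclusion

**Related work.** Anonymous (2027) supplies the setting, the pooled model, and the notions of farming and framing; its mechanism comes from Wang (2026). Its weights are functions of leave-one-out marginals, whereas our main results take the weights to be fitted for accuracy.

Learning from weight-seeking experts was developed by Roughgarden & Schrijvers (2017) and Freeman et al. (2020), and for fixed-size subsets by Sadeghi & Fazel (2023). For forward-looking experts, Frongillo et al. (2021) obtain $O(\sqrt T)$ regret to the best expert's beliefs, and Komiyama et al. (2025) obtain $\tilde O(\sqrt{Tn})$ with exact truthfulness. Those results allow adversarial labels. Ours use a common prior and treat the stronger benchmark of the best combination. Luo et al. (2026) elicit weights through wagers from agents who maximize their payouts. Winner-take-all contests induce exaggeration (Ottaviani & Sørensen, 2006), which can improve the average forecast (Lichtendahl et al., 2013). That is the closest precedent for Theorem 2(c).

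The objectives $L_m$ are the familiar interpolation between individual and joint training (Krogh & Vedelsby, 1994; Brown et al., 2005). Jeffares et al. (2023) observed cancelling offsets in jointly trained networks, and Theorem 4 uses the same perturbation. Summing unilateral deviations follows the smoothness method (Roughgarden, 2015) and the analysis of socially concave games (Even-Dar et al., 2009). Theorem 2 follows the bicriteria and variational-inequality arguments for selfish routing (Roughgarden & Tardos, 2002; Correa et al., 2008). Its $3/4$ is the constant of a monopolist facing linear demand, which also appears in Johari & Tsitsiklis (2004).

**Limitations.** The loss is quadratic, and the platform serves a convex combination of raw reports. Agents know $P$ and do not share current signals. The exact law needs exchangeability or the hypotheses of Proposition 1. Uniqueness is not claimed when reports are disclosed every round, and the dependence of $\delta$ on $n$ is not optimized. With payments, we characterize only symmetric pure equilibria under a common stake.

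**Conclusion.** Competition for mixture weight makes $n$ exchangeable contributors report as a team of $n/2$ (Theorem 1). The accuracy lost is bounded (Theorems 2 and 3), no smooth and responsive frame-proof rule of coalition scores loses less (Theorem 4), and payments recover it at a known price (Theorem 5).

## Appendix roadmap

| § | Contents | Supports |
|---|---|---|
| A | Stackers, teams, nondegeneracy | Definition 1, Lemma 1, (N) |
| B | Share inequality, rigidity, repeated game | Lemma 2, Theorem 1 |
| C | Accuracy bounds and tight examples | Theorem 2, (5) |
| D | Unequal contributors | Proposition 1, Theorem 3 |
| E | Framing and payments | Theorems 4 and 5 |

Throughout the appendix we translate $C$ so that $p_0=0$. Then $0\in C$, and every report, label, and difference of two points of $C$ has length at most $1$.

## A Stackers and teams

**Gradient descent** (Zinkevich, 2003). Put $g_{j,t}=(y_t-\hat p_t)\cdot r_{j,t}$, so that $|g_t|^2\le n$. Start from uniform weights, and let $w_{t+1}$ be the projection of $w_t+\eta g_t$ onto the simplex, with $\eta=\sqrt{2/(nT)}$. For the vertex $e_i$,

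$$|w_{t+1}-e_i|^2\le|w_t-e_i|^2-2\eta\,g_t\cdot(e_i-w_t)+\eta^2n .$$

The quantity $g_t\cdot(e_i-w_t)$ is the summand of (1). Summing from any $t_0$ bounds the left side of (1) by $1/\eta+\eta nT/2=\sqrt{2nT}$.

For delays up to $d$, run one copy on each residue class modulo $d+1$ (Weinberger & Ordentlich, 2002). By Cauchy–Schwarz, the bounds add to at most $\sqrt{2n(d+1)T}$.

**Lemma A (Averaging).** *Suppose the maps $r_1,\dots,r_n$ are used in every round. Let $\bar w=\mathbb E\frac1T\sum_tw_t$ and $f=\sum_j\bar w_jr_j$. Suppose the platform is a $\rho$-stacker, or has expected average regret at most $\rho^2$ against every fixed mixture. Then*

$$\langle y-f,\ x-f\rangle\le\rho\quad\text{for all }x\in\mathrm{conv}(r_1,\dots,r_n).$$

*Proof.* The weights $w_t$ are independent of the round-$t$ draw. In the first case, apply Jensen's inequality to (1), using that $g\mapsto\langle y-g,r_j-g\rangle$ is convex.

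In the second case, Jensen's inequality shows that the loss of $f$ is within $\rho^2$ of the best mixture's. If $G=\langle y-f,x-f\rangle>0$, then $G\le1$, and the mixture $f+G(x-f)$ improves on $f$ by at least $G^2$. Hence $G\le\rho$. □

**Proof of Lemma 1.** By exchangeability, (2) equals

$$\tfrac1m\|y-\psi_1\|^2+\big(1-\tfrac1m\big)\langle y-\psi_1,\ y-\psi_2\rangle .$$

For integer $m$, so does $\|y-\frac1m\sum_{i\le m}\psi_i\|^2$.

Take any weighted ensemble $\sum_{j\le m}u_j\psi^j(s_j)$ and average it over permutations of the $m$ signals. This does not increase the loss, and the result is the uniform average for the map $\sum_ju_j\psi^j$. So $L_m^*$ is the optimal loss.

The quadratic part of $L_m$ is $\|\bar\psi\|^2+(\frac1m-\frac1n)D(\psi)$, while $\|\psi_1\|^2=\|\bar\psi\|^2+(1-\frac1n)D(\psi)$. Hence $L_m$ is strongly convex for $m<n$, and it has a unique minimizer on the closed convex set of maps. Its derivative at $\phi$ in direction $\psi-\phi$ is $-2$ times the left side of (3). □

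**The sufficient condition for (N).** If $\sigma=0$, then $\phi_1$ equals a function of $s_2,\dots,s_n$ almost surely. With a positive density, the same holds under the product law, so $\phi$ is constant. The best constant is $0$. Then (3) with $\psi_1=\mathbb E[y\mid s_1]$ forces $\mathbb E[y\mid s_1]=0$.

## B Proofs of Lemma 2 and Theorem 1

We argue in a form that also covers Proposition 1. Fix maps $r_i^*$ and positive weights $w_i^*$ summing to one. Put

$$f^*=\sum_iw_i^*r_i^*,\qquad z_i=2f^*-y-r_i^* .$$

Call $(r^*,w^*)$ *balanced*, with constants $D_i>0$, if the following hold.

- **(B1)** $\langle y-f^*,r_i^*\rangle$ does not depend on $i$.
- **(B2)** $\langle z_i,r_j-r_j^*\rangle\ge0$ for all $j\ne i$ and all maps $r_j$ of agent $j$.
- **(B3)** $\langle z_i,r_j^*-r_i^*\rangle=D_i$ for all $j\ne i$.

**Lemma B.1 (General share inequality).** *If (B1)–(B3) hold, then for all $w\in\Delta^{n-1}$ the forecast $f=w_ir_i^*+\sum_{j\ne i}w_jr_j$ satisfies*

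$$\langle y-f,r_i^*-f\rangle\ge\|f-f^*\|^2+D_i(w_i^*-w_i).$$

*Proof.* Expand around $f^*$:

$$\langle y-f,r_i^*-f\rangle=\langle y-f^*,r_i^*-f^*\rangle+\langle z_i,f-f^*\rangle+\|f-f^*\|^2 .$$

The first term vanishes by (B1). Both weight vectors sum to one, so

$$f-f^*=\sum_{j\ne i}w_j(r_j-r_j^*)+\sum_{j\ne i}(w_j-w_j^*)(r_j^*-r_i^*).$$

By (B2) and (B3), the second term is at least $D_i\sum_{j\ne i}(w_j-w_j^*)=D_i(w_i^*-w_i)$. □

**Proof of Lemma 2.** Take $r_i^*=\phi_i$ and $w_i^*=1/n$. Symmetry gives (B1). It also gives $\langle2f^*-y,\phi_j-\phi_i\rangle=0$, so (B3) holds with $D_i=\langle\phi_i,\phi_i-\phi_j\rangle=D$.

For (B2), note that all $\phi_k$ with $k\ne j$ have the same inner product with any given function of $s_j$. In such an inner product, $z_i$ may therefore be replaced by

$$\tfrac2n\phi_j+\Big(\tfrac{2(n-1)}n-1\Big)\phi_i-y=\tfrac2n\phi_j+\Big(1-\tfrac2n\Big)\phi_i-y .$$

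So (B2) is exactly (3) with $m=n/2$. □

Now assume $\sigma=\min_i\|r_i^*-\mathbb E[r_i^*\mid s_{-i}]\|>0$, and let $\omega=\min_iw_i^*$. Note that $\sigma\le1$ and $\omega\le\frac12$.

**Lemma B.2 (Rigidity).** *Let $r_1,\dots,r_n$ be maps and $w^1,\dots,w^n\in\Delta^{n-1}$. Put $x_i=w^i_ir_i^*+\sum_{j\ne i}w^i_jr_j-f^*$. Then, for every $j$,*

$$\|r_j-r_j^*\|\le\frac{12}{\sigma\omega^2}\max_i\|x_i\|.$$

*Proof.* Let $\zeta=\max_i\|x_i\|/(\sigma\omega)$. If $\zeta>\frac12$, the claimed bound exceeds $1$ and is trivial. Assume $\zeta\le\frac12$.

*Step 1 (the weight vectors nearly agree).* Let $q_j$ be $r_j^*-\mathbb E[r_j^*\mid s_{-j}]$ divided by its squared norm. Then $\|q_j\|\le1/\sigma$ and $\langle q_j,r_j^*\rangle=1$, and $q_j$ is orthogonal to every function of $s_{-j}$. Put $c_j=\langle q_j,r_j\rangle$. Pairing $x_i$ with $q_i$, and with $q_j$ for $j\ne i$, gives

$$|w^i_i-w_i^*|\le\zeta\omega,\qquad|c_jw^i_j-w_j^*|\le\zeta\omega\le\zeta w_j^* .$$

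Hence $c_j>0$, and $\nu_j:=w_j^*/c_j$ satisfies $|w^i_j-\nu_j|\le\zeta\nu_j\le2\zeta w^i_j$. Therefore $\sum_{j\ne i}|w^i_j-\nu_j|\le2\zeta$.

*Step 2 (leave-one-out sums are small).* Put $d_j=\nu_jr_j-w_j^*r_j^*$ and $d_j'=\nu_j-w_j^*$. Then

$$\sum_{j\ne i}d_j=x_i-(w_i^i-w_i^*)r_i^*+\sum_{j\ne i}(\nu_j-w^i_j)r_j,$$

$$\sum_{j\ne i}d'_j=-(w_i^i-w_i^*)+\sum_{j\ne i}(\nu_j-w^i_j).$$

Both have norm at most $\zeta/2+\zeta/2+2\zeta=3\zeta$.

*Step 3 (inversion).* With $S_i=\sum_{j\ne i}d_j$, we have

$$d_j=\frac1{n-1}\sum_{i\ne j}S_i-\frac{n-2}{n-1}S_j .$$

So $\|d_j\|\le6\zeta$, and likewise $|d'_j|\le6\zeta$. Finally, $w_j^*(r_j-r_j^*)=d_j-d_j'r_j$ has norm at most $12\zeta$. □

**Proof of Theorem 1.** Let $\mathcal F_{t-1}$ be generated by all seeds, all delays, and the data of rounds before $t$. Given $\mathcal F_{t-1}$, the weights are fixed, each report is a map of its agent's new signal, and the new draw has law $P$. Write $r^*_{j,t}$ and $f_t^*$ for $r_j^*$ and $f^*$ evaluated at that draw.

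Suppose agent $i$ uses $r_i^*$ from a block start $t_0$ onwards. Apply Lemma B.1 conditionally in each round and use (1):

$$\sum_{t\ge t_0}\mathbb E|\hat p_t-f_t^*|^2+D_i\sum_{t\ge t_0}\mathbb E(w_i^*-w_{i,t})\le\rho T.\tag{6}$$

*(a)* Taking $t_0=1$ gives $W_i\ge w_i^*-\rho/D_i$. Suppose everyone outside a coalition $A$ conforms. Then $A$ obtains at most $\sum_{i\in A}w_i^*+\sum_{j\notin A}\rho/D_j$. By conforming, it obtains at least $\sum_{i\in A}(w_i^*-\rho/D_i)$. Its gain is thus at most $\sum_j\rho/D_j$.

*(b)* Fix an $\varepsilon$-equilibrium and a block $I$ starting at $t_0$. For each $i$, consider the play in which $i$ follows its equilibrium strategy before $t_0$ and uses $r_i^*$ from then on. Run these $n$ plays and the equilibrium on the same data, seeds and delays. Mark play $i$ by a superscript.

Nothing changes before $t_0$, so the equilibrium condition gives

$$\sum_{t\ge t_0}\mathbb Ew^i_{i,t}\le\sum_{t\ge t_0}\mathbb Ew_{i,t}+\varepsilon T .$$

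Divide (6) for play $i$ by $D_i$ and sum over $i$. Since $\sum_iw_{i,t}=\sum_iw_i^*$, we get

$$\sum_i\frac1{D_i}\sum_{t\in I}\mathbb E|\hat p^i_t-f_t^*|^2\le\Big(\sum_i\frac\rho{D_i}+n\varepsilon\Big)T.\tag{7}$$

The switch is not disclosed during $I$. So for $t\in I$, every $j\ne i$ uses the same map in play $i$ as in the equilibrium. Lemma B.2, applied given $\mathcal F_{t-1}$, yields

$$\mathbb E|r_{j,t}-r^*_{j,t}|^2\le\frac{144}{\sigma^2\omega^4}\sum_i\mathbb E|\hat p_t^i-f_t^*|^2 .$$

Sum over $t\in I$, insert (7), and sum over the $B$ blocks:

$$\frac1T\sum_t\mathbb E|r_{j,t}-r^*_{j,t}|^2\le\frac{144B\max_iD_i}{\sigma^2\omega^4}\Big(\sum_i\frac\rho{D_i}+n\varepsilon\Big).$$

In the exchangeable case $\omega=1/n$ and $D_i=D\le1$, so this is at most $\delta^2$.

*(c)* In this paragraph, inner products and norms also average over $t$. Average (1) with weights $w^*$ and use (b) to get $\langle y-\hat p,f^*-\hat p\rangle\le\rho+\delta$.

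Put $f_t^\dagger=\sum_jw_{j,t}r^*_{j,t}$. Then (b) gives $\|\hat p-f^\dagger\|\le\sqrt n\,\delta$, and (B1) gives $\langle y-f^*,f^*-f^\dagger\rangle=0$. Hence

$$\|\hat p-f^*\|^2=\langle y-\hat p,f^*-\hat p\rangle-\langle y-f^*,f^\dagger-\hat p\rangle\le\rho+\delta+\sqrt n\,\delta .$$

*Population game.* Least-squares weights satisfy $\langle y-f,r_i-f\rangle\le0$. The arguments for (a) and (b) then apply to a single round with $\rho=\varepsilon=0$. □

**Fixed maps and ordinary regret.** If agents are restricted to fixed maps, Lemmas A and B.1 give (6) for one averaged round. Parts (a) and (b) follow with $B=1$. Given the maps, the platform's average loss is within $\rho^2$ of $\min_w\|y-\sum_jw_jr_j\|^2$. By (B1), this minimum differs from $\|y-f^*\|^2$ by at most $2\max_j\|r_j-r_j^*\|$.

## C Proof of Theorem 2 and the worked instance

Define the positive semidefinite forms

$$Q(\psi,\psi')=\langle\bar\psi,\bar\psi'\rangle,\qquad J(\psi,\psi')=\tfrac1{2n}\langle\psi_1-\psi_2,\ \psi_1'-\psi_2'\rangle,$$

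and write $Q(\psi)$ and $J(\psi)$ for their diagonal values. With $\lambda=n/m-1$ we have $L_m=L_n+\lambda J$. For $\phi=\phi^{(m)}$, condition (3) reads

$$\langle y,\psi_1-\phi_1\rangle\le(Q+\lambda J)(\phi,\psi-\phi).\tag{8}$$

*(a)* Take $\lambda=1$. Convexity of $L_n$ and (8) give

$$L_n(\phi)-L_n(\psi)\le2J(\phi,\psi-\phi)=\tfrac12J(\psi)-2J(\phi-\psi/2)\le\tfrac12J(\psi).$$

Since $L_n+\frac12J=L_{2n/3}$, the bound follows.

*(b)* Conditionally i.i.d. signals give $\langle\psi_1,\psi_2\rangle\ge0$ for every square-integrable $\psi$. Hence $Q(\psi)=\langle\psi_1,\psi_2\rangle+J(\psi)\ge J(\psi)$.

The skill is $V(\psi)=2\langle y,\psi_1\rangle-Q(\psi)$. Put $\kappa=(1+2\lambda)/(1+\lambda)^2=1-(1-m/n)^2$. Since $0\in C$, $\kappa\psi$ is a map, and (8) applied to it gives

$$\kappa V(\psi)-V(\phi)\le-Q(\phi-\kappa\psi)-\kappa(1-\kappa)Q(\psi)+2\lambda J(\phi,\kappa\psi-\phi).$$

Replacing $Q$ by $J$ can only increase the right side, which then equals

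$$2\kappa(1+\lambda)J(\phi,\psi)-(1+2\lambda)J(\phi)-\kappa J(\psi)=-\kappa J\big((1+\lambda)\phi-\psi\big)\le0 .$$

*(c)* Let $m<m'<n$, with minimizers $\phi,\phi'$ and parameters $\lambda>\lambda'>0$. Adding the two optimality inequalities gives $J(\phi)\le J(\phi')$. Therefore

$$L_n(\phi')\le L_n(\phi)+\lambda'\big(J(\phi)-J(\phi')\big)\le L_n(\phi).\tag{9}$$

So $L_n(\phi^{(n/2)})\le L_n(\phi^{(1)})$. By symmetry and convexity, the uniform mixture is the best mixture of posteriors.

*The worked instance.* Put $\gamma_m=k+(1-k)/m$. Then $\|\bar b\|^2=\gamma_n\|b_1\|^2$, so $\gamma_n\ge0$, and $\theta_m:=\gamma_n/\gamma_m\in[0,1]$ for $m<n$. For $\phi(b)=\theta_mb$, the first argument in (3) has conditional mean $(\gamma_n-\theta_m\gamma_m)b_1=0$ given $b_1$. So this map is $\phi^{(m)}$, which proves (5).

With $\theta=\theta_{n/2}$, the equilibrium skill is $(2\theta-\theta^2)\|\bar b\|^2$. The optimal team of size $m$ has skill $\theta_m\|\bar b\|^2$.

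*Tightness.* For (b), take independent components, so that $\theta=\frac12$.

For (a), take $b_i\in\{0,1\}$ in the original coordinates. With probability $1-\eta$, exactly one uniformly chosen component equals $1$. Otherwise the components are i.i.d. Bernoulli$(1/n)$. Then (N) holds and $k=-(1-\eta)/(n-1)$. As $\eta\downarrow0$ we have $\gamma_n\to0$, and the ratio of the two skills tends to $2(n/m-1)$. This is below $1$ when $m>2n/3$. □

## D Proofs of Proposition 1 and Theorem 3

**Proof of Proposition 1.** In both models, $\mathbb E[X_i\mid s_j]=cv_iX_j$ for $i\ne j$. In the second model this follows from $\mathbb E[X_i\mid y]=cv_i\,y$, which holds because the centered label takes two values.

Put $a=S/(2+cS)$, so that $a(c+2/S)=1$. Since $1/v_j=c+1/\tau_j$,

$$r_j^*=a(c+1/\tau_j)X_j,\qquad\mathbb E[r_i^*\mid s_j]=acX_j\ \ (i\ne j),\qquad\mathbb E[f^*\mid s_j]=\theta X_j,$$

where $\theta=a(c+1/S)=(1+cS)/(2+cS)$.

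It follows that $\mathbb E[z_i\mid s_j]=0$ for $j\ne i$, and $\mathbb E[z_i\mid s_i]=-aX_i/\tau_i$. These give (B2), and (B3) with $D_i=a^2/\tau_i$. Also $\langle y-f^*,r_i^*\rangle=a(1-\theta)$, which is (B1).

Next, $\sigma>0$. This is immediate for independent signals. In the second model, $\|X_i-\mathbb E[X_i\mid y,s_{-i}]\|^2=v_i(1-cv_i)>0$, and conditioning on less only increases the distance. So Section B applies.

Finally, $f^*/\theta$ is additive and has the same conditional mean as $y$ given each $s_j$. It is therefore the projection $f^\circ$. The fraction of skill kept is $1-(1-\theta)^2=1-(2+cS)^{-2}$. □

**Proof of Theorem 3.** We may assume $\rho\le1$. We use two elementary facts, valid for points of $C$ and for $C$-valued random variables:

$$\langle y-f,r-f\rangle\le\langle y-f',r-f'\rangle+2\|f-f'\|,\tag{10}$$

$$\|y-f\|^2-\|y-g\|^2\le2\langle y-f,g-f\rangle.\tag{11}$$

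*(a)* Condition on the agents' maps and fix $i$. Let $f$ be the averaged forecast of Lemma A, and let $f'$ be its counterpart when $i$ switches to $r_i'$. Let $\nu$ and $\nu'$ be the corresponding averaged weights of $i$. We claim that

$$\langle y-f,r_i'-f\rangle\le2(\nu+\nu')+5\sqrt\rho .\tag{12}$$

This is trivial if $\nu+\nu'\ge\frac12$. Otherwise write $f=\nu r_i+(1-\nu)a$ and $f'=\nu'r_i'+(1-\nu')a'$, where $a$ and $a'$ are mixtures of the other agents' reports.

We have $f-a=\frac\nu{1-\nu}(r_i-f)$, so two uses of Lemma A give $\langle y-f,a'-a\rangle\le2\rho$. Symmetrically, $\langle y-f',a-a'\rangle\le2\rho$. Adding these gives $\langle f'-f,a'-a\rangle\le4\rho$.

The vectors $f'-f$ and $a'-a$ differ by at most $\nu+\nu'$ in norm. Hence

$$\|f'-f\|^2\le4\rho+(\nu+\nu')\|f'-f\|,$$

and so $\|f'-f\|\le\nu+\nu'+2\sqrt\rho$. Now (10) and Lemma A for $f'$ give (12).

Take expectations in (12), using $\mathbb E\nu=W_i$ and $\mathbb E\nu'\le W_i+\varepsilon$. Multiply by $2u_i$, sum over $i$, and apply (11):

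$$\mathbb E\|y-f\|^2-\Big\|y-\sum_iu_ir_i'\Big\|^2\le8\sum_iu_iW_i+4\varepsilon+10\sqrt\rho .$$

The platform's average loss exceeds that of $f$ by at most $2\rho$, and $\sum_iW_i=1$. This proves (a).

*(b)* Fix $i$, and use primes for the play in which $i$ switches to $(r'_{i,t})$. Since $B=1$, the other reports are unchanged. Projection is nonexpansive, so

$$|w_{t+1}-w'_{t+1}|^2\le|w_t-w_t'|^2+2\eta(g_t-g_t')\cdot(w_t-w_t')+4\eta^2n .$$

The two plays start at the same weights, and $\eta n=\rho$. Summing gives $\sum_t(g_t-g_t')\cdot(w_t-w_t')\ge-2\rho T$.

Direct expansion, with $t$ suppressed, gives

$$(g-g')\cdot(w-w')=-|\hat p-\hat p'|^2+w_i'(y-\hat p)\cdot(r_i'-r_i)+w_i(y-\hat p')\cdot(r_i-r_i').$$

The last two terms total at most $w_i+w_i'$. With the equilibrium condition, this yields

$$\frac1T\sum_t\mathbb E|\hat p_t-\hat p_t'|^2\le2W_i+\varepsilon+2\rho .$$

By (10), by (1) in the primed play, and by Jensen's inequality,

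$$\frac1T\sum_t\mathbb E\,(y_t-\hat p_t)\cdot(r'_{i,t}-\hat p_t)\le\rho+2\sqrt{2W_i+\varepsilon+2\rho}.$$

Multiply by $2u_i$ and sum over $i$. The claim follows from (11) and $\sum_iu_i\sqrt{W_i}\le|u|_2$. □

## E Proofs of Theorems 4 and 5

**Proof of Theorem 4.** *Step 1 (the derivative).* The derivative of $\Phi_1$ is invariant under permutations fixing agent 1. It vanishes on permutation-invariant directions, because $\Phi_1=1/n$ along them. It therefore has the form

$$d\Phi_1=-\mu\Big(d\Sigma_{11}-\operatorname*{avg}_{j>1}d\Sigma_{jj}\Big)-\nu\Big(\operatorname*{avg}_{j>1}d\Sigma_{1j}-\operatorname*{avg}_{1<j<k}d\Sigma_{jk}\Big),$$

with $(\mu,\nu)\ne(0,0)$. For $n=2$ the second term is absent, and we set $\nu=0$.

*Step 2 (three attacks).* Let each $j>1$ add $\pm\eta\,\xi_jh$ to its report, with the sign given by the shared coin. Set $\xi_1=0$. This changes $\Sigma_{jk}$ by exactly $\eta^2|h|^2\xi_j\xi_k$. Letting $\eta\to0$, frame-proofness gives:

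- $\mu\ge0$, from $\xi_2=1$ and all other entries zero;
- $\mu+\nu\ge0$, from $\xi_j=1$ for all $j>1$;
- $\nu\le(n-2)\mu$ for $n\ge3$, from $\xi_2=-\xi_3=1$ and all other entries zero.

Hence $\mu>0$, and $m:=1+\nu/(2\mu)$ lies in $[\frac12,\frac n2]$.

*Step 3 (the map).* Let agent 1 alone move from $\phi$ toward a map $\psi$. Each other agent keeps at least $1/n$, so $d\Phi_1\le0$. That is,

$$2\mu\langle y-\phi_1,\psi_1-\phi_1\rangle+\nu\langle y-\phi_2,\psi_1-\phi_1\rangle\le0 .$$

Dividing by $2\mu+\nu>0$ gives (3). So $\phi=\phi^{(m)}$, and (9) gives the comparison of losses.

*Least squares.* Average (4) over the coin. The left side is then nonpositive at the least-squares weights, so $w_i\ge1/n$. □

For a smooth anonymous rule that responds positively to leave-one-out marginals, $d\Phi_1$ is a positive multiple of

$$d\|y-\bar r_{-1}\|^2-\operatorname*{avg}_{j>1}d\|y-\bar r_{-j}\|^2 .$$

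Reading off coefficients gives $\nu=2(n-2)\mu$ and $m=n-1$. So the third attack succeeds whenever $n\ge3$.

**Proof of Theorem 5.** Let agents $2,\dots,n$ use $\phi$, and let $a$ be their average. For a map $r$ of agent 1, put

$$x=r-a,\qquad p=\langle y-a,x\rangle,\qquad q=\|x\|^2 .$$

A subscript $0$ marks the values at $r=\phi_1$. Exchangeability gives $q_0=nD(\phi)/(n-1)$ and $p_0=q_0/n$. In particular, $\alpha q_0=n\Pi$.

Symmetrizing a least-squares solution over agents $2,\dots,n$ preserves both optimality and $w_1$. So when $q>0$, $w_1$ is $p/q$ clipped to $[0,1]$. Also $\Delta_1=2p/n-q/n^2$.

Put $\pi=p/p_0$ and $z=\sqrt{q/q_0}$. Without the clipping, $n$ times agent 1's utility is

$$F=\chi\,\frac\pi{z^2}+\Pi\,(2\pi-z^2).$$

At $r=\phi_1$ we have $\pi=z=1$ and $F=\chi+\Pi$.

*Necessity.* The clipping is inactive near $\phi_1$. The derivative of $F$ in direction $h=\psi_1-\phi_1$ is

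$$(\chi+2\Pi)\frac{n\langle y-a,h\rangle}{q_0}-(\chi+\Pi)\frac{2\langle x_0,h\rangle}{q_0}=\frac{n(\chi+2\Pi)}{q_0}\Big\langle y-a-\frac{x_0}m,\ h\Big\rangle,$$

with $m$ as in the theorem. In this inner product $a$ may be replaced by $\phi_2$. So nonpositivity for all $\psi$ is exactly (3).

*Sufficiency.* Put $\lambda=n/m-1=\chi/(\chi+2\Pi)\in(0,1]$. Apply (3) with $h=x-x_0$, then Cauchy–Schwarz:

$$p-p_0\le\frac{\langle x_0,x\rangle-q_0}m\le\frac{q_0(z-1)}m,\qquad\text{so}\qquad\pi\le1+(1+\lambda)(z-1).$$

This rules out $q=0$, which would give $0\le-\lambda$. If $p\le0$, the deviator has weight zero and nonpositive settlement, so it loses.

If $p>0$, clipping can only lower its utility. Insert the bound on $\pi$ and use $\Pi=\chi(1-\lambda)/(2\lambda)$:

$$F-(\chi+\Pi)\le\chi(z-1)^2\Big[\frac{(1-\lambda)z-\lambda}{z^2}-\frac{1-\lambda}{2\lambda}\Big].$$

The first fraction in the bracket is at most $(1-\lambda)^2/(4\lambda)$, so the bracket is nonpositive. No deviation gains.

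*Every size is sustained.* Let $m\in[n/2,n)$. If $D(\phi^{(m)})=0$, then $\phi^{(m)}$ would also minimize $L_{n/2}\ge L_m$, contradicting (N). So $D(\phi^{(m)})>0$, and we may choose $\alpha$ to make $\alpha D(\phi^{(m)})/(n-1)$ equal to the stated payroll. □
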